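# The Cost of Retagging Visibly Pushdown Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language can be visibly pushdown under several taggings of its characters as call, return and plain symbols. The V-Star learner of Jia and Tan relies on this freedom: it infers some compatible tagging and then learns an automaton under it. We determine what a change of tagging can cost. Over any fixed alphabet of at least six symbols, retagging a well-matched grammar with $n$ nonterminals as another well-matched grammar takes $2^{2^{n/2\pm O(\log n)}}$ nonterminals in the worst case. The same bound holds for single-entry automata. No procedure that picks a compatible tagging from seed strings and membership queries alone avoids this cost, even when the seeds suffice for exact learning. For grammars that allow unmatched symbols, over a fixed alphabet of at least seven symbols, the cost is $2^{2^{2^{\Theta(n)}}}$.

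## 1 Introduction

Grammars learned from black-box programs are used for testing and validation, and their size determines how usable they are. Visibly pushdown grammars (VPGs) [2] are an attractive target. Once a *tagging* says which symbols open and close a nesting level, a single-entry automaton for the language can be learned in the style of Angluin's $L^*$ [3].

A black-box program does not reveal its tagging. Jia and Tan [6] observed that the learner does not need to recover it. They proved that every tagging *compatible* with the nesting patterns of the oracle language makes that language visibly pushdown. Their tool, V-Star, finds one such tagging from seed strings and then learns the minimal single-entry automaton under it.

The polynomial query bound of V-Star refers to the size of the automaton under the *inferred* tagging. To turn it into a guarantee about the oracle, one must know how much a language can grow when its tagging changes. Jia and Tan report that their learned grammars tend to be larger than the oracle grammars, but they state no bound on this growth.

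We determine the growth for character-based taggings over a fixed alphabet. Our contributions are as follows.

1. **A tight doubly exponential bound.** Retagging a well-matched VPG or single-entry automaton of size $n$, when a well-matched result exists, costs at most $2^{O(n^{4.5}2^{n/2})}$. With six symbols it can cost $2^{\Omega(2^{n/2})}$. The lower bound uses compatible taggings with one call-return pair each, and it holds against nondeterministic automata (Theorem 4.2). We also show that compatibility is necessary for a paired tagging to work (Theorem 4.1).

2. **A limit on tagging inference.** Consider any procedure that chooses a compatible tagging using only seeds and membership queries. It incurs the doubly exponential cost on some oracle languages, although the seeds form a fixed, sufficient set of six strings (Theorem 4.3). So no better rule of this kind gives V-Star a polynomial, or even exponential, guarantee in the size of the oracle.

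3. **A tight triply exponential bound.** Jia and Tan propose extending V-Star to general VPGs, which allow unmatched symbols. With at least seven symbols, the cost of retagging these is $2^{2^{2^{\Theta(n)}}}$ (Theorem 5.1).

## 2 Related Work

The closest work is Theorem 4.2 of Jia and Tan [6], that a compatible tagging yields a visibly pushdown language. Their proof considers factors that are well matched under the new tagging. It bounds the number of symbols in such a factor that are unmatched under the old tagging by the index of a congruence [6, Lemma B.3]. Our upper bound in Section 4 keeps this outline. It replaces the index, whose generic bound is $2^{O(n^2)}$, by the nearly optimal $O(n^{2.5}2^{n/2})$. The passage from congruences to automata is due to Alur et al. [1].

The size of visibly pushdown automata under a fixed tagging is well studied. See the survey of Okhotin and Salomaa [11], and later work on minimization [5] and modular models [4]. We know of no earlier lower bound for moving between two nontrivial taggings.

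If the new tagging makes every symbol plain, retagging is conversion to a finite automaton. For deterministic pushdown automata, Stearns [12] showed that the possibility of this conversion is decidable. Its cost, with a deterministic result, is doubly exponential by Meyer and Fischer [9] and Valiant [14]. Löding and Spinrath [8] gave a polynomial-time regularity test for deterministic visibly pushdown automata. Such tests rest on the idea that deeply buried stack contents must become irrelevant. Lemma 5.3 adapts this idea to a target automaton that has a stack of its own.

Giving each nonterminal its excess of opening brackets goes back to Knuth [7]; see also Tozawa and Minamide [13]. Our lower bounds use the standard fooling-set argument. Section 5 also uses the method of Meyer and Stockmeyer [10], which describes the complement of a long string by guessing a local error.

## 3 Background

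The alphabet $\Sigma$ is fixed, and constants in asymptotic notation may depend on it.

### 3.1 Taggings

A *tagging* is a map $t:\Sigma\to\{+1,0,-1\}$, whose values stand for call, plain and return. It extends additively to strings, and $t(w)$ is the *$t$-height* of $w$. Calls and returns are matched like parentheses. A string is

- *$t$-rising* if all its prefixes have height at least $0$, so it has no unmatched return;
- *$t$-falling* if all its suffixes have height at most $0$, so it has no unmatched call;
- *$t$-well-matched* if it is both.

Prefixes of rising strings are rising, and suffixes of falling strings are falling. Cutting at a prefix of least height writes any string as a falling string followed by a rising one.

*Mirroring* means reversing all strings and negating all taggings. It exchanges rising and falling.

### 3.2 Visibly Pushdown Grammars and Automata

**Definition 3.1 (VPGs [2]).** A *general $t$-VPG* has nonterminals $V^0\uplus V^1$ and rules of three forms:

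1. $X\to\epsilon$.
2. $X\to\sigma Y$ with $\sigma\in\Sigma$. If $X\in V^0$, then $\sigma$ is plain and $Y\in V^0$.
3. $X\to aYbZ$ with $a$ a call, $b$ a return and $Y\in V^0$. If $X\in V^0$, then $Z\in V^0$.

The grammar is *well-matched* if $V^1=\emptyset$. Its size is its number of nonterminals.

A *$t$-VPA* is a nondeterministic automaton that pushes one symbol on each call, pops one on each return, and ignores the stack on plain symbols. A return on the empty stack reads $\bot$. There may be several initial states, acceptance is by final state, and the size is the number of states.

General $t$-VPGs and $t$-VPAs define the same languages, the *$t$-VPLs*. These include the regular languages and are closed under Boolean operations and concatenation. Each has a complete deterministic $t$-VPA [2].

A *single-entry VPA* (SEVPA) [1], in the form that V-Star learns, is a deterministic VPA whose states are divided into modules. There is a base module and one module per call symbol, each with an entry state. Plain symbols keep the module. A call $a$ in state $q$ pushes $(q,a)$ and moves to the entry of the module of $a$. The matching return moves into the module of $q$. The automaton starts at the base entry, accepts only in the base module, and rejects unmatched returns.

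For a language $L$, write $w\equiv w'$ if $uwv\in L\iff uw'v\in L$ for all $u,v$. This congruence does not depend on a tagging, and *class* will always mean a class of $\equiv$. The next three lemmas are routine and are proved in Appendix A.

**Lemma 3.1.**
1. A general VPG of size $n$ has an equivalent VPA of size $2n$.
2. If $L$ has a $t$-VPA of size $m$, its reversal has a $(-t)$-VPA of size $2m$.
3. If $L$ has a general VPG of size $n$, its complement has a VPA of size $2\cdot4^n$.

**Lemma 3.2.** Let $L$ have a $t$-VPA of size $m$, and put $\Lambda=|\Sigma|2^{m^2}$. The strings with at most $H$ unmatched symbols under $t$ lie in fewer than $\Lambda^{H+2}$ classes.

**Lemma 3.3 (after [1]).** Suppose that all strings of $L$ are $t$-well-matched, and that the $t$-well-matched strings lie in $I$ classes. Then $L$ has a well-matched $t$-VPG of size $I+1$ and a $t$-SEVPA of size at most $(|\Sigma|+1)I$.

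### 3.3 Nesting Patterns and Compatible Taggings

A *pump* of $L$ is a tuple $(u,x,z,y,v)$ with $ux^kzy^kv\in L$ for all $k\ge1$. If all strings of $L$ are $t$-well-matched, every pump has $t(x)=-t(y)\ge0$.

The remaining notions are from [6]. A pump is a *nesting pattern* of the string $uxzyv$ if $x$ and $y$ are nonempty and $ux^kzy^jv\notin L$ for all distinct $k,j\ge0$.

A *paired tagging* is a set of disjoint call-return pairs, with all other symbols plain. A string *respects* it if the string is well matched and each call is matched with its partner. A paired tagging is *compatible* with $S\subseteq L$ if two conditions hold:

1. Every string of $S$ respects it.
2. For every nesting pattern of a string of $S$, some pair $(a,b)$ has an occurrence of $a$ unmatched within $x$ and an occurrence of $b$ unmatched within $y$.

A seed set $S$ is *sufficient* if every tagging compatible with $S$ is compatible with $L$.

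## 4 Retagging a Well-Matched VPL

We state the problem in Section 4.1 and prove the two bounds in Sections 4.2 and 4.3. Section 4.4 applies the lower bound to tagging inference.

### 4.1 Problem Statement

From now on, $s$ is the source tagging, held by the oracle, and $t$ is the target tagging, chosen by the learner.

Let $f_{\mathrm{VPG}}(n)$ be the least number with the following property. For all $s$ and $t$, if a language has a well-matched $s$-VPG of size at most $n$ and has some well-matched $t$-VPG, then it has one of size at most $f_{\mathrm{VPG}}(n)$. Define $f_{\mathrm{SE}}(n)$ in the same way for SEVPAs.

### 4.2 The Upper Bound

To treat both models together, we use *two-sided grammars*. These have a set of start symbols and rules of the forms
$$X\to\epsilon,\qquad X\to\sigma Y,\qquad X\to Y\sigma,\qquad X\to aYbZ,\qquad X\to ZaYb,$$
where $\sigma$ is plain, $a$ is a call and $b$ is a return under $s$. This class is closed under mirroring and contains the well-matched VPGs.

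An SEVPA of size $n$ also gives a two-sided grammar of size $n$. The nonterminal for a state $q$ derives the well-matched strings that lead from the entry of its module to $q$. It does so by rules of the first, third and fifth forms. The accepting states give the start symbols.

We always delete useless nonterminals. If all strings of $L$ are $t$-well-matched, then the strings derived from a nonterminal $X$ all have the same $t$-height, since they fit into a common context. Call this height $t(X)$.

A rule can double a height, which suggests the bound $2^n$. However, a large positive height must be cancelled by a large negative one, and no nonterminal can advance both.

**Lemma 4.1.** Let a two-sided grammar of size $n$ generate only $t$-well-matched strings. There is an integer $W\le2\sqrt n\,2^{n/2}$ such that $|t(X)|\le W-2$ for all $X$.

*Proof.* Order the nonterminals $X_1,\dots,X_n$ so that each has a rule using only earlier ones. Put $p_0=q_0=2$ and
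$$p_i=\max(p_{i-1},\,2+t(X_i)),\qquad q_i=\max(q_{i-1},\,2-t(X_i)).$$
A rule has at most two terminals and two nonterminals. Hence $t(X_i)\le2+2(p_{i-1}-2)$, so $p_i\le2p_{i-1}$. Likewise $q_i\le2q_{i-1}$. At most one of the two numbers changes at each step, so $p_nq_n\le2^{n+2}$.

Every $X$ is reached from a start symbol by a chain of at most $n-1$ rules. Each rule leaves at most two terminals and one nonterminal beside the chain, of total height at least $-q_n$. Start symbols have height $0$, so $t(X)\le(n-1)q_n$. Thus $p_n\le nq_n$, and $p_n^2\le n2^{n+2}$. The same bound holds for $q_n$. Take $W=\max(p_n,q_n)$. ∎

The next lemma turns this bound into a bound on how far the two matchings can drift apart.

**Lemma 4.2.** Let $L$ have a two-sided grammar of size $n$. Suppose that all strings of $L$ are $t$-well-matched, that $|t(X)|\le W-2$ for all $X$, and that every pump with $s(x)>0$ has $t(x)>0$. Then every $t$-well-matched factor of a string of $L$ has at most $2(n+n^2W)$ unmatched symbols under $s$.

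**Theorem 4.1.** Let $L$ have a well-matched $s$-VPG or an $s$-SEVPA of size $n$, and let all its strings be $t$-well-matched. The following are equivalent:

- (a) $L$ is a $t$-VPL.
- (b) Every pump with $s(x)>0$ has $t(x)>0$.

If $t$ is a paired tagging that all strings of $L$ respect, they are also equivalent to:

- (c) $t$ is compatible with $L$.

When they hold, $L$ has a well-matched $t$-VPG and a $t$-SEVPA of size $2^{O(n^{4.5}2^{n/2})}$.

Both proofs are in Appendix B. The implication from (c) to (a) is Theorem 4.2 of [6].

### 4.3 The Lower Bound

Let $\Sigma\supseteq\{a,b,c,d,0,1\}$, and take $s=\{(a,b)\}$ and $t=\{(c,d)\}$. For a binary string $w=w_1\cdots w_k$, put
$$\alpha(w)=w_1ca\;w_2ca\cdots w_kca,\qquad \beta(w)=bdw_k\cdots bdw_2\;bdw_1.$$
In $\alpha(w)\beta(w)$, either tagging lets the stack compare the two copies of each digit. We now insert extra $c$'s in the middle and extra $d$'s at the end, as in
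$$0ca\;1ca\;\;\underline{cc\;\;bd1\;bd0}\;\;dd .$$
The $s$-matching is unchanged. Under $t$, the underlined factor is well matched, so the stack carries no information into or out of it.

**Lemma 4.3 (Shift Lemma).** Let $P$ and $Q$ be $s$-well-matched strings. Suppose that $P$ contains $N$ copies of $c$ and no $d$, and that $Q$ contains $N$ copies of $d$ and no $c$. Put
$$K(P,Q)=\{\alpha(w)P\beta(w)Q: w\in\{0,1\}^*\}.$$

1. $K(P,Q)$ is a well-matched VPL under both $s$ and $t$.
2. Let $L$ agree with $K(P,Q)$ on all strings $\alpha(w)P\beta(w')Q$ with $|w|=|w'|=N$. Then every $t$-VPA for $L$ has at least $2^{N/2}$ states.

*Proof.* (1) An $s$-VPA pushes $w_i$ at the $i$-th $a$ of $\alpha(w)$, marking the first push. It checks these digits while reading $\beta(w)$, and it reads the fixed strings $P$ and $Q$ using its states.

Every string of $K(P,Q)$ is $s$-well-matched. It is also $t$-well-matched, because all $c$'s precede all $d$'s and their numbers agree. On prefixes of these strings, the difference between $s$-height and $t$-height is bounded independently of $w$. So every pump has $s(x)=t(x)$, and Theorem 4.1 applies.

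(2) For $|w|=N$, the factor $P\beta(w)$ is $t$-well-matched. Fix an accepting run on $\alpha(w)P\beta(w)Q$, and record its states just before and just after this factor. If $w\ne w'$ gave the same pair of states, the automaton would accept $\alpha(w)P\beta(w')Q$, which is not in $L$. So there are at least $2^N$ pairs of states. ∎

Under $s$, the symbols $c$ and $d$ are plain, so a small grammar can produce exponentially many of them.

$$
\begin{aligned}
F&\to M\,a\,Q_r\,b & M&\to E\,a\,P_r\,b\;\mid\;D_0\,0\;\mid\;D_1\,1 & E&\to\epsilon\\
A_i&\to E\,i & B_i&\to A_i\,c\qquad C_i\to B_i\,a\,M\,b & D_i&\to C_i\,d\\
P_0&\to E\,c & P_{j+1}&\to P_j\,a\,P_j\,b\\
Q_0&\to E\,d & Q_{j+1}&\to Q_j\,a\,Q_j\,b
\end{aligned}
$$

*Figure 1. A grammar with start symbol $F$ and $2r+13$ nonterminals. Here $i\in\{0,1\}$ and $0\le j<r$.*

In Figure 1, each of $P_j$ and $Q_j$ derives a single string, which we denote by the same name. The grammar generates $K_r=K(aP_rb,\,aQ_rb)$, for which $N=2^r$.

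**Theorem 4.2.** If $|\Sigma|\ge6$, then both $f_{\mathrm{VPG}}(n)$ and $f_{\mathrm{SE}}(n)$ lie between
$$2^{\Omega(2^{n/2})}\quad\text{and}\quad2^{O(n^{4.5}2^{n/2})}.$$
The lower bound holds for compatible taggings with one pair each, and against all nondeterministic $t$-VPAs.

*Proof.* The upper bound is Theorem 4.1.

The right-hand sides in Figure 1 are distinct, so the grammar can be read as an $s$-SEVPA. Each of its two modules has the nonterminals as states, with entry $E$, together with a dead state. A rule $X\to Y\sigma$ moves from $Y$ to $X$ on $\sigma$. A rule $X\to ZaYb$ moves from $Y$ to $X$ on $b$ when $(Z,a)$ is popped. All other plain and return moves go to a dead state.

By induction, a well-matched string leads from the entry to $X$ exactly when $X$ derives it. The accepting state is $F$ in the base module. The base module does not need the states $P_j$ and $Q_j$, since they never lead to $F$ within that module. This leaves $(2r+14)+12=2r+26$ states.

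By Lemma 4.3, $K_r$ is a well-matched $t$-VPL, and every $t$-VPA for it has at least $2^{2^{r-1}}$ states. Both taggings are compatible by Theorem 4.1. Taking $r=\lfloor(n-26)/2\rfloor$ gives the bound for $f_{\mathrm{SE}}$.

The mirror image of Figure 1 is a well-matched VPG of size $2r+13$. The bound for $f_{\mathrm{VPG}}$ follows by parts 1 and 2 of Lemma 3.1. ∎

The strings of $K_r$ are exponentially long, and a doubly exponential cost requires long strings. Suppose that every nonterminal derives some string of length at most $\ell$, where $\ell\ge1$. Then we may take $W=\ell+2$, and the proof of Theorem 4.1 gives size $2^{O(n^4\ell)}$. One exponential remains even with short strings: $K(c^N,d^N)$ has size $O(N)$ under $s$, and strings of length $O(N)$ force $2^{N/2}$ states under $t$.

### 4.4 Tagging Inference

Theorem 4.2 leaves open whether a careful learner could avoid the expensive taggings.

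**Definition 4.1 (Taggers).** A *tagger* is a procedure that receives seed strings and a membership oracle. Whenever the oracle language is a VPL under a paired tagging that its strings respect, the tagger halts and returns a tagging compatible with the seeds. A randomized tagger must do so with probability $1$.

A tagger has no time limit. It is not told the size of the oracle, and it asks no equivalence queries. Algorithm 3 of [6] is a procedure of this kind.

**Theorem 4.3.** Let $S=\{0,\,1,\,ab,\,cd,\,acbd,\,cabd\}$. For every deterministic tagger and all sufficiently large $n$, there is a language $L\supseteq S$ over six symbols such that:

1. $L$ has an SEVPA of size at most $n$ under a tagging with one pair.
2. $S$ is sufficient for $L$.
3. Under the tagging returned on $S$ and $L$, every VPA for $L$ has $2^{\Omega(2^{n/2})}$ states.

For a randomized tagger the same is true, with (3) holding with probability at least $1/2-o(1)$.

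*Proof.* Let $\pi$ exchange $a$ with $c$ and $b$ with $d$, so that it exchanges $s$ and $t$. Put
$$L_*=S\cup\{(ca)^k(bd)^k:k\ge0\},\qquad L_r^s=L_*\cup K_r,\qquad L_r^t=L_*\cup\pi(K_r).$$
All three are well-matched VPLs under both $s$ and $t$. By Theorem 4.1, both taggings are compatible with each of them.

For these languages, no other tagging is compatible with $S$. The seeds $0$ and $1$ force the digits to be plain. The seeds $ab$ and $cd$ allow only the pairs $(a,b)$ and $(c,d)$. The seed $acbd$ forbids using both. The nesting pattern $(\epsilon,ca,\epsilon,bd,\epsilon)$ forbids using neither. This proves (2).

For (1), take the product of the SEVPA for $K_r$ with a fixed $s$-SEVPA for $L_*$. Keep only the states reached from an entry by a well-matched string. Each $P_j$ and $Q_j$ is reached by only one such string, so it occurs in only one product state. Hence $L_r^s$ has an $s$-SEVPA of size $2r+O(1)$. Since $\pi(L_r^t)=\pi(L_*)\cup K_r$, the same argument gives $L_r^t$ a $t$-SEVPA of size $2r+O(1)$. Choose $r=n/2-O(1)$ so that both sizes are at most $n$.

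The test strings in Lemma 4.3(2) start with a digit and have length greater than one. So none of them lies in $L_*$ or $\pi(L_*)$. It follows that $L_r^s$ needs $2^{2^{r-1}}$ states under $t$, and that $L_r^t$ needs as many under $s$.

Now run the tagger on $S$ and $L_*$. It returns $s$ or $t$ after finitely many queries. The three languages agree on all strings of length at most $2^r$, so for large $r$ the tagger behaves identically on them. Take $L=L_r^s$ if it returns $t$, and $L=L_r^t$ otherwise.

A randomized tagger returns one of the two taggings on $L_*$ with probability at least $1/2$. The probability that it queries a string longer than $2^r$ tends to $0$, so the same choice works. ∎

On these languages, the cost comes from committing to one tagging. A learner can instead alternate between two runs of V-Star's automaton learner, one for $s$ and one for $t$. By [6, Theorem 4.1], it finishes after a number of queries polynomial in $n$ and the counterexample length.

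## 5 Retagging a General VPL

### 5.1 Problem Statement

Define $f_{\mathrm{gen}}(n)$ like $f_{\mathrm{VPG}}(n)$, with general VPGs as both source and target. A nonterminal can now derive strings of different $t$-heights, so Lemma 4.1 no longer applies. We show that this adds exactly one exponential.

### 5.2 The Lower Bound

A small grammar cannot generate only one doubly exponentially long string, but it can generate all strings except one. We use the exceptional string as the shift.

**Lemma 5.1.** Let $\Sigma\supseteq\{a,b,c,d,0,1,\#\}$, with $s$ and $t$ as in Section 4.3. For each $r\ge1$, some $t$-VPL has a general $s$-VPG of size $O(r)$ and needs at least $2^{N/2}$ states under $t$, where $N=2^{2^r-2}$.

*Proof.* Let $T$ consist of the strings over $\{a,b,c,0,1\}$ that are generated by $X\to acb\mid aXXb$ once their digits are erased. This is a well-matched $s$-VPL that does not depend on $r$.

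Write $[i]$ for the $r$-bit encoding of $i$, least significant bit first. Let $C$ consist of the strings $[i_0]\sigma_1[i_1]\cdots\sigma_\ell[i_\ell]$, with $\sigma_j\in\{a,b,c\}$ and $0\le i_j<2^r$, such that
$$i_0=0,\qquad i_j=i_{j-1}+s(\sigma_j),\qquad i_j=2^r-1\ \text{ whenever }\sigma_j=c.$$
A string of $T\cap C$ encodes a full binary tree with every leaf at depth $2^r-2$, and its counters are forced. So $T\cap C$ is a single string $Z$, which contains $N$ copies of $c$.

The complement of $C$ has a nondeterministic finite automaton with $O(r)$ states. That many states detect a wrong block format, a nonzero first block, a wrong block after $c$, an overflow or an underflow. The only other possible error is a wrong bit in some $[i_j]$. To detect it, the automaton guesses $j$ and $\sigma_j$ and tracks the carry or borrow through $[i_{j-1}]$. At a guessed position it records the bit that $[i_j]$ should have there. It then skips $r$ symbols, checking $\sigma_j$ on the way, and accepts if the next bit differs.

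Let $T'$, $C'$ and $Z'$ be the copies of $T$, $C$ and $Z$ with $d$ in place of $c$. With $x,y,z,z'$ ranging over strings without $\#$, put
$$J=\{x\#z\#y\#z' : z\ne Z\text{ or }z'\ne Z'\},\qquad L=J\cup K(\#Z\#,\ \#Z').$$
The language $J$ is regular, so $L$ is a $t$-VPL by Lemma 4.3(1). No test string of Lemma 4.3(2) lies in $J$, so $L$ needs at least $2^{N/2}$ states under $t$.

To describe $L$ under $s$, consider the languages
$$
\begin{aligned}
L_1&=\{\alpha(w)\#z\#\beta(w)\#z' : w\in\{0,1\}^*,\ z\in T,\ z'\in T'\},\\
L_2&=\{x\#z\#y\#z' : z\notin T\text{ or }z'\notin T'\},\\
L_3&=\{x\#z\#y\#z' : z\notin C\text{ or }z'\notin C'\}.
\end{aligned}
$$
We have $J=L_2\cup L_3$ and $L_1\setminus J=K(\#Z\#,\#Z')$. Hence $L=L_1\cup L_2\cup L_3$.

The languages $L_1$ and $L_2$ are $s$-VPLs that do not depend on $r$. The language $L_3$ has a nondeterministic finite automaton of size $O(r)$, and hence a general VPG of that size. A new start symbol joins the three grammars. ∎

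### 5.3 The Upper Bound

A $t$-well-matched factor can now have arbitrarily many unmatched symbols under $s$, so Lemma 4.2 has no direct analogue. We show instead that most of these symbols can be forgotten. Write $\mathrm{op}(w)$ for the number of unmatched calls of $w$ under $t$. The next three statements are proved in Appendix C.

**Lemma 5.2.** Let $T$ have a well-matched $s$-VPG of size $k$. Suppose that for every $B$, the prefixes $p$ of strings of $T$ with $\mathrm{op}(p)\le B$ have bounded $s$-height. Then every $t$-falling prefix of a string of $T$ has $s$-height less than $2k+k^22^{k+1}$.

**Lemma 5.3 (Forgetting Lemma).** Let $L$ be a $t$-VPL. Let $\mathcal A$ and $\mathcal A'$ be $s$-VPAs of size at most $m$ for $L$ and its complement. Write $R(u)$ for the set of states that $\mathcal A$ can reach on $u$. Put $k=m^4$ and $H=2k+k^22^{k+1}$.

Suppose that $R(u)=R(u')$, and that $x$ is $s$-rising and $t$-falling with $s(x)\ge H$. Then $uxv\in L\iff u'xv\in L$ for all $v$.

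**Proposition 5.1.** If a $t$-VPL and its complement have $s$-VPAs of size at most $m$, then the language has a general $t$-VPG of size $2^{2^{O(m^4)}}$.

**Theorem 5.1.** If $|\Sigma|\ge7$, then $f_{\mathrm{gen}}(n)=2^{2^{2^{\Theta(n)}}}$.

*Proof.* The lower bound follows from Lemma 5.1 and Lemma 3.1(1). For the upper bound, parts 1 and 3 of Lemma 3.1 let us apply Proposition 5.1 with $m=2\cdot4^n$. ∎

A complete deterministic VPA can be complemented without adding states. So for deterministic sources the cost stays doubly exponential, even with unmatched symbols. The third exponential needs both nondeterminism and unmatched symbols.

## 6 Future Work

The bounds of Theorem 4.2 differ by a factor of $O(n^{4.5})$ in the first exponent. The constant in the top exponent of Theorem 5.1 is also undetermined.

Our results concern taggings of single characters, while V-Star also infers tokens of several characters. It remains open whether Theorem 4.3 extends to procedures that may choose such tokens.

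Finally, these are worst-case bounds, and they do not conflict with the experiments in [6]. Measuring the parameter $W$ of Lemma 4.2 on practical formats would show how much the choice of tagging can matter there.

## 7 Conclusions

Two compatible taggings describe the same language, but their grammars can differ greatly in size. Over a large enough fixed alphabet, the worst-case cost of retagging is $2^{2^{n/2\pm O(\log n)}}$ for well-matched grammars and $2^{2^{2^{\Theta(n)}}}$ for general ones. An exact learner that fixes a compatible tagging from seeds and membership queries alone must sometimes pay the first of these costs.

## A Proofs of Lemmas in Section 3

**Proof of Lemma 3.1.** (1) A state is a nonterminal together with a bit that says whether a rule of the third form is open. The automaton starts at the start symbol with bit $0$.

A rule $X\to aYbZ$ reads $a$, pushes $b$, $Z$ and the current bit, and moves to $(Y,1)$. A state $(X',1)$ with $X'\to\epsilon$ may read the stored return and resume at the stored nonterminal and bit. A rule $X\to\sigma Y$ moves to $Y$ and keeps the bit. It pushes a dummy if $\sigma$ is a call, and pops a dummy or reads $\bot$ if $\sigma$ is a return. The accepting states are the $(X,0)$ with $X\to\epsilon$.

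For the other two parts, note that a VPA can guess whether each call will be matched, at the cost of one bit of state. A call guessed to be unmatched pushes a symbol that cannot be popped. The bit records whether the stack holds a call guessed to be matched. It is saved at pushes, restored at pops, and required to be $0$ at acceptance.

(2) Run the automaton backwards, exchanging initial and final states. A call of the reversed string that is guessed to be matched reverses a pop of some $\gamma$ and pushes $\gamma$. Its matching return reverses a push of $\gamma$. A call guessed to be unmatched reverses a move that reads $\bot$. An unmatched return reverses any push.

(3) For an input $\sigma_1\cdots\sigma_\ell$, let $F_i$ be the set of $X$ such that the start symbol derives $\sigma_1\cdots\sigma_iX$. Let $E_i$ be the set of $Y\in V^0$ that derive the longest well-matched prefix of $\sigma_{i+1}\cdots\sigma_\ell$. The rules determine these sets by the following recurrences.

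- If $\sigma_{i+1}$ is plain, then $E_i$ is determined by $\sigma_{i+1}$ and $E_{i+1}$.
- If $\sigma_{i+1}$ is a call matched with $\sigma_j$, then $E_i$ is determined by these two symbols, $E_{i+1}$ and $E_j$.
- In all other cases, $E_i=\{Y\in V^0:Y\to\epsilon\}$.
- $F_0$ contains only the start symbol. The set $F_j$ is determined by $F_{j-1}$ and $\sigma_j$, together with $F_i$, $\sigma_{i+1}$ and $E_{i+1}$ when $\sigma_j$ is a return matched with $\sigma_{i+1}$.

The recurrences have exactly one solution. A VPA with states $(F_i,E_i)$ and the extra bit can guess and check it. At a matched call it pushes the symbol and the two adjacent states. It accepts if $F_\ell$ contains no $X$ with $X\to\epsilon$. ∎

**Proof of Lemma 3.2.** Well-matched strings that induce the same relation on states are congruent, so they lie in at most $2^{m^2}$ classes. A string with $j$ unmatched symbols has the form $w_0\sigma_1w_1\cdots\sigma_jw_j$ with all $w_i$ well matched. The number of classes is therefore at most $\sum_{j\le H}\Lambda^{j+1}<\Lambda^{H+2}$. ∎

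**Proof of Lemma 3.3.** The nonterminals are the classes $[w]$ of well-matched strings. The rules are
$$[\epsilon]\to\epsilon,\qquad[\sigma w]\to\sigma[w],\qquad[awbw']\to a[w]b[w'],\tag{A}$$
for all plain $\sigma$, calls $a$, returns $b$ and well-matched $w,w'$. By induction, $[w]$ derives exactly the well-matched strings congruent to $w$. A new start symbol receives the rules of all $[w]$ with $w\in L$.

For the SEVPA, each module is a copy of the set of classes, with entry $[\epsilon]$. A plain symbol $\sigma$ leads from $[w]$ to $[w\sigma]$. A return $b$ that pops $([w'],a)$ leads from $[w]$ to $[w'awb]$. The accepting states are the classes in the base module that are contained in $L$. ∎

## B Proofs of Theorems in Section 4

The *prefix graph* of a two-sided grammar has the nonterminals as vertices. For each rule $X\to\gamma Y\delta$ and each terminal string $w$ derived from $\gamma$, it has an edge from $X$ to $Y$ labelled $w$. Every label is $s$-rising and has $s$-height $0$ or $1$. A path from $X$ to $Y$ labelled $w$ gives a derivation $X\Rightarrow^*wYw'$ for some terminal string $w'$. The heights of a path are those of its label.

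**Lemma B.1.** Every prefix of a string derived from $X$ is the label of a path from $X$ to some $Y$, followed by a *tail* that is empty or derived from $Y$. For a well-matched VPG, the tail can be taken empty.

*Proof.* Use induction on the derivation. For the empty prefix or the whole string, take the empty path. No right-hand side has two adjacent terminals, so any other cut lies inside, or at an end of, the part derived from some nonterminal of the first rule. Follow the edge to that nonterminal.

In a VPG, every nonempty right-hand side ends with a nonterminal. So the inductive step also applies to the whole string, and no tail is needed. ∎

**Lemma B.2.** Consider a path in a prefix graph with at most $n$ vertices, and let $W\ge0$. Suppose that:

1. the path has $t$-height at most $W$;
2. each of its edges has $t$-height at least $-W$;
3. each cycle made of its edges has $t$-height at least $0$, and at least $1$ if its $s$-height is positive.

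Then the path has $s$-height at most $n-1+n^2W$.

*Proof.* Split the edges into a simple path, with at most $n-1$ edges, and simple cycles, with at most $n$ edges each. The cycles have total $t$-height at most $W+(n-1)W=nW$. So at most $nW$ of them have positive $s$-height, and each of those has $s$-height at most $n$. ∎

**Proof of Lemma 4.2.** Put $H=n+n^2W$. Each edge label is derived from at most two terminals and one nonterminal, so it has $t$-height at least $-W$. A cycle labelled $x$ gives a pump $(u,x,z,y,v)$, because all nonterminals are useful. Hence conditions 2 and 3 of Lemma B.2 hold for all paths.

We claim that a factor $x$ of a string of $L$ that is $s$-rising and $t$-falling has $s(x)\le H$. Assume $s(x)\ge1$, and write $x=x_0ax_1$, where $a$ is the first unmatched call under $s$. Then $s(x)=1+s(x_1)$.

In a derivation of the whole string, this $a$ comes from a rule containing $aYb$. Since $a$ is unmatched in $x$, the string $x_1$ is a prefix of the part derived from $Y$. By Lemma B.1, $x_1$ is a path label followed by a tail. We have $t(x_1)\le0$ because $x$ is $t$-falling, and the tail has $t$-height at least $-W$. So the path has $t$-height at most $W$. The tail has $s$-height $0$, and Lemma B.2 gives $s(x_1)\le H-1$. This proves the claim.

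The hypotheses are preserved by mirroring, because every pump has $s(y)=-s(x)$ and $t(y)=-t(x)$. So a factor that is $s$-falling and $t$-rising has at most $H$ unmatched returns under $s$.

Finally, write a $t$-well-matched factor as $yx$, where $y$ is $s$-falling and $x$ is $s$-rising. The prefix $y$ is $t$-rising and the suffix $x$ is $t$-falling. Each therefore has at most $H$ unmatched symbols under $s$. ∎

**Proof of Theorem 4.1.** *(b) implies (a) and the size bound.* The language has an $s$-VPA of size $m\le2n$. Take $W$ from Lemma 4.1 and put $H=n+n^2W$. By Lemmas 4.2 and 3.2, the $t$-well-matched factors of strings of $L$ lie in fewer than $\Lambda^{2H+2}$ classes. All non-factors form at most one more class. Now apply Lemma 3.3, noting that
$$\log\Lambda^{2H+2}=O(n^4W)=O(n^{4.5}2^{n/2}).$$

*(a) implies (b) and (c).* Suppose that a pump has $t(x)=0$. A deterministic $t$-VPA for $L$ has bounded stack height on the strings $ux^k$. So it reaches the same configuration for two exponents $j\ne k$, both positive, and $ux^jzy^kv\in L$. This string has $s$-height $(j-k)s(x)$, so $s(x)=0$. This proves (b).

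The same argument shows that every nesting pattern has $t(x)>0$. Then $x^k$ has at least $k$ unmatched calls under $t$. If $k>|zv|$, one of them is matched inside $y^k$ in the string $ux^kzy^kv$. This call is unmatched within its copy of $x$, and its return is unmatched within its copy of $y$. They form a pair because the string respects $t$. This proves (c).

*(c) implies (b).* Suppose that a pump has $s(x)>0$ and $t(x)=0$. Write $x=x_1x_2$, where $x_1$ is $t$-falling and $x_2$ is $t$-rising. Then $x_2x_1$ is $t$-well-matched. We have
$$ux_1\,(x_2x_1)^k\,x_2zy\,y^j\,v=ux^{k+1}zy^{j+1}v.$$
This string is in $L$ when $k=j$, and it has nonzero $s$-height otherwise. So $(ux_1,\,x_2x_1,\,x_2zy,\,y,\,v)$ is a nesting pattern whose second component has no unmatched call under $t$. This contradicts (c). ∎

## C Proofs of Theorems in Section 5

The number $\mathrm{op}(w)$ is the largest $t$-height of a suffix of $w$. Hence
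$$\mathrm{op}(ww')=\max\bigl(\mathrm{op}(w'),\ \mathrm{op}(w)+t(w')\bigr).\tag{C}$$
In particular, $\mathrm{op}(ux^j)\le|ux|$ for all $j$ whenever $t(x)\le0$.

**Proof of Lemma 5.2.** We use the prefix graph. By Lemma B.1, the prefixes of strings of $T$ are exactly the labels of paths from the start symbol. Call a cycle *climbing* if its $s$-height is positive. Call a vertex *deep* if it is reachable from a climbing cycle.

*Step 1: every climbing cycle has $t$-height at least $1$.* Suppose that a climbing cycle has label $x$ with $t(x)\le0$, and let $u$ label a path from the start symbol to it. Then the prefixes $ux^j$ have bounded $\mathrm{op}$ and unbounded $s$-height, contrary to the hypothesis.

*Step 2: if $X$ is deep, there is no sequence $g_1,g_2,\dots$ of prefixes of strings derived from $X$ with $\mathrm{op}(g_j)$ bounded and $t(g_j)\to-\infty$.* Suppose there is one. For each $i$, choose a path from the start symbol to $X$ whose label $p_i$ has $s(p_i)\ge i$. Then choose $j$ with $\mathrm{op}(p_i)+t(g_j)\le0$. By (C), $\mathrm{op}(p_ig_j)=\mathrm{op}(g_j)$, which is bounded independently of $i$. But $s(p_ig_j)\ge i$, contrary to the hypothesis.

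Taking $g_j=x^j$ shows that every cycle through a deep vertex has a label $x$ with $t(x)\ge0$.

*Step 3: every string derived from a deep $X$ has $t$-height at least $2-2^{k+1}$.* Take a shortest counterexample. Its length exceeds $2^{k+1}-2$, so some branch of its derivation tree repeats a nonterminal. It therefore has the form $uxzyv$, where $xy\ne\epsilon$ and $X$ derives $ux^jzy^jv$ for all $j\ge0$. By minimality, $t(x)+t(y)<0$.

If $t(x)<0$, then $g_j=ux^j$ contradicts Step 2. Otherwise $t(x)\ge0$ and $t(y)<0$, and we take $g_j=ux^jzy^j$. Here
$$\mathrm{op}(ux^jz)\le|uxz|+j\,t(x),\qquad \mathrm{op}(y^j)\le|y|.$$
So (C) gives $\mathrm{op}(g_j)\le|uxzy|$, while $t(g_j)\to-\infty$. This again contradicts Step 2.

An edge leaving a deep vertex is labelled by one symbol or by $awb$, where $w$ is derived from a successor of that vertex. Successors of deep vertices are deep. So all these edges have $t$-height at least $-2^{k+1}$.

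*Step 4: the bound.* Take a path from the start symbol whose label is $t$-falling and has $s$-height at least $k$. Cut it after its $k$-th edge of $s$-height $1$. Among the start vertex and the heads of these $k$ edges, two coincide, so the first part contains a climbing cycle.

The second part therefore visits only deep vertices. Its label is a suffix of a $t$-falling string, so it has $t$-height at most $0$. By Steps 1 to 3, Lemma B.2 applies to it with $W=2^{k+1}$. The whole path thus has $s$-height at most $k+(k-1)+k^22^{k+1}$. ∎

**Proof of Lemma 5.3.** While reading an $s$-rising string, $\mathcal A$ never inspects the stack with which it began. Since $R(u)=R(u')$, this gives
$$ug\in L\iff u'g\in L\qquad\text{for every $s$-rising }g.\tag{†}$$

Suppose that $uxv\in L$ and $u'xv\notin L$; the opposite case is symmetric. By (†), $xv$ is not $s$-rising. Write $xv=gv_0$, where $g$ is the longest $s$-rising prefix. Then $g$ is $s$-well-matched and has $x$ as a prefix.

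Fix an accepting run of $\mathcal A$ on $ugv_0$ and one of $\mathcal A'$ on $u'gv_0$. Let $T$ be the set of $s$-well-matched strings that can take each automaton between the same two states as $g$ does in its run. The usual grammar, whose nonterminals are pairs of states of $\mathcal A\times\mathcal A'$, is a well-matched $s$-VPG for $T$ of size at most $m^4$. We have $g\in T$, and
$$ug'v_0\in L\quad\text{and}\quad u'g'v_0\notin L\qquad\text{for all }g'\in T.$$

We check the hypothesis of Lemma 5.2. Let $\mathcal B$ be a complete deterministic $t$-VPA for $L$, of any size. Fix $B$, and consider the prefixes $p$ of strings of $T$ with $\mathrm{op}(p)\le B$. After $up$ and after $u'p$, the stack of $\mathcal B$ has height at most $|uu'|+B$. So the pair of configurations reached takes only finitely many values.

Suppose that $s(p)$ is unbounded on these prefixes. Then it is unbounded on those that give one particular pair. Fix one such $p$, and a string $z$ with $pz\in T$. Choose another, $p'$, with $s(p')\ge|zv_0|$. As $p$ and $p'$ give the same two configurations, we have $up'zv_0\in L$ and $u'p'zv_0\notin L$. But $p'zv_0$ is $s$-rising, which contradicts (†).

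So Lemma 5.2 applies. Since $x$ is a $t$-falling prefix of $g\in T$, it gives $s(x)<H$, a contradiction. ∎

**Proof of Proposition 5.1.** Keep the notation of Lemmas 3.2 and 5.3.

*Counting classes.* Let $x$ be $s$-rising and $t$-falling. If $s(x)<H$, Lemma 3.2 applies to $x$ directly. Otherwise write $x=x_0x_1$, where $x_1$ starts at the $H$-th unmatched call from the right, under $s$. Both parts are $s$-rising, and $x_1$ is $t$-falling with $s(x_1)=H$.

We claim that the class of $x$ is determined by the class of $x_1$ and by the relation that $x_0$ induces on the states of $\mathcal A$. Let $x_0'x_1'$ have the same data. Then $R(ux_0)=R(ux_0')$ for every $u$. Lemma 5.3 and $x_1\equiv x_1'$ give
$$ux_0x_1v\in L\iff ux_0'x_1v\in L\iff ux_0'x_1'v\in L,$$
as claimed. So these strings lie in at most $(1+2^{m^2})\Lambda^{H+2}=2^{2^{O(m^4)}}$ classes.

By mirroring and Lemma 3.1(2), a bound of the same form holds for strings that are $s$-falling and $t$-rising. Let $I$ be the larger of the two bounds. We now count three kinds of objects.

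1. The $t$-well-matched strings lie in at most $I^2$ classes. Each is a product of one string of each of the two kinds just counted, as in the proof of Lemma 4.2.
2. For $t$-falling $u$, there are at most $2^mI$ sets $\mathrm{Suf}(u)=\{v:uv\in L\}$. To see this, write $u=yx$, where $y$ is $s$-falling and $x$ is $s$-rising. The suffix $x$ is $t$-falling. The stack of $\mathcal A$ is empty after $y$, so $R(y)$ and the class of $x$ determine the set.
3. For $t$-rising $v$, there are at most $4^mI$ sets $\mathrm{Pre}(v)=\{u:uv\in L\}$, by mirroring.

*The grammar.* From here on, calls, returns and matching refer to $t$. Let $V^0$ be the classes of well-matched strings, with the rules (A). Let $V^1$ contain a nonterminal $X_u$ for each set $\mathrm{Suf}(u)$ with $u$ falling, and a nonterminal $Y_v$ for each set $\mathrm{Pre}(v)$ with $v$ rising.

A *block* is a plain symbol or a string $awb$, with $a$ a call, $b$ a return and $w$ well matched. Put $\hat e=a[w]b$ if $e=awb$, and $\hat e=e$ if $e$ is a single symbol. For all falling $u$ and rising $v$, add the rules
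$$
\begin{aligned}
Y_\epsilon&\to\epsilon,\\
Y_{ev}&\to\hat e\,Y_v&&\text{for $e$ a block or a call},\\
X_u&\to\hat e\,X_{ue}&&\text{for $e$ a block or a return}.
\end{aligned}
$$
Whenever $uv\in L$, also give $X_u$ every right-hand side of $Y_v$. The start symbol is $X_\epsilon$.

Every string derived from $\hat e$ is congruent to $e$. By induction on derivations, $Y_v$ derives only strings $v'$ with $\mathrm{Pre}(v')=\mathrm{Pre}(v)$, and $X_u$ derives only strings of $\mathrm{Suf}(u)$. So the grammar generates a subset of $L$.

Conversely, each string of $L$ has the form $uv$ with $u$ falling and $v$ rising. Here $u$ is a sequence of blocks and returns, and $v$ is a sequence of blocks and calls. Hence $X_\epsilon\Rightarrow^*uX_u\Rightarrow^*uv$.

The grammar has at most $I^2+2^mI+4^mI=2^{2^{O(m^4)}}$ nonterminals. ∎
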